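# The Best Path Norm Bound in the Deep Ritz Method: Exact Error Rates for Shallow Networks on the Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Deep Ritz method for $-\Delta u=1$ in the unit ball of $\mathbb R^d$, $d\ge2$, with a fixed boundary penalty, $n$ interior points and at least $n$ boundary points. The sampled loss is minimized over shallow networks of arbitrary width and path norm at most $Q$. For a class of smoothed ReLU activations that includes softplus, we determine the squared $H^1$ distance between the minimizer and the solution of the penalized problem up to constant factors, simultaneously for all $Q$ in a bounded range. There is an explicit critical value $Q_*$. Every fixed $Q>Q_*$ gives the order $n^{-(d+1)/(2d+1)}$. The choice $Q=Q_*$ gives $n^{-(d+5)/(2d+7)}$, and no choice in the range does better, even one that depends on the sample. In this setting the rate $n^{-1/2}$ can therefore be improved in each dimension, but $1/2$ is the best exponent valid in all dimensions.

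**AMS subject classifications:** 65N15, 65C05, 62G20, 68T07

**Key words:** Deep Ritz method, Poisson's equation, shallow neural networks, path norm, lower bounds.

## 1 Introduction

Siipola [1] studied the Deep Ritz method [2] for Poisson's equation with constant source in a ball. For networks with path norm at most $Q$, that article gives a statistical error of order $n^{-1/2}$ and discusses how small $Q$ may be taken. Here we ask how accurate the computed solution really is, and how much can be gained by choosing $Q$ well. We treat shallow networks.

### 1.1 Deep Ritz method

Let $\Omega$ be the open unit ball of $\mathbb R^d$, $d\ge2$, and fix a penalty $\lambda>0$. Let $P$ and $P^\partial$ be the uniform probability measures on $\Omega$ and $\partial\Omega$. Let $P_n$ and $P_m^\partial$ be the empirical measures of independent samples from them. We always assume $m\ge n$. Divided by $|\Omega|$, the two losses of [1] are

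$$\mathcal L(u)=P\big(\tfrac12|\nabla u|^2-u\big)+\tfrac{\lambda d}{2}P^\partial u^2,\qquad \widehat{\mathcal L}(u)=P_n\big(\tfrac12|\nabla u|^2-u\big)+\tfrac{\lambda d}{2}P_m^\partial u^2 .$$

The minimizer of $\mathcal L$ is the Robin solution

$$u_\lambda(x)=\frac{1-|x|^2}{2d}+\frac1{\lambda d},$$

which differs from the Dirichlet solution by a constant. To expand the losses around it, put $Tv=v+x\cdot\nabla v/d$. If $X\sim P$ and $Y=X/|X|$, integration along rays gives

$$\mathbb E[\,Tv(X)\mid Y\,]=v(Y). \tag{1.1}$$

Hence, for $v\in C^1(\overline\Omega)$,

$$\mathcal L(u_\lambda+v)-\mathcal L(u_\lambda)=\mathcal E(v),\qquad \widehat{\mathcal L}(u_\lambda+v)-\widehat{\mathcal L}(u_\lambda)=\widehat{\mathcal E}(v)-Z(v), \tag{1.2}$$

where

$$\mathcal E(v)=\tfrac12P|\nabla v|^2+\tfrac{\lambda d}2P^\partial v^2,\qquad Z(v)=(P_n-P)Tv-(P_m^\partial-P^\partial)v,$$

and $\widehat{\mathcal E}$ is the empirical version of $\mathcal E$. By the trace and Friedrichs inequalities, $\mathcal E(v)$ is comparable to the squared $H^1$ norm $\|v\|^2:=P(v^2+|\nabla v|^2)$.

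### 1.2 Error analysis

Let $\mathcal F_Q$ be the set of shallow networks with path norm at most $Q$. The infimum of the sampled loss need not be attained, so we call $\hat u_Q\in\mathcal F_Q$ an *empirical minimizer* if

$$\widehat{\mathcal L}(\hat u_Q)\le\inf_{\mathcal F_Q}\widehat{\mathcal L}+1/n .$$

Theorem 2.4 of [1] bounds $|\mathcal L-\widehat{\mathcal L}|$ on $\mathcal F_Q$ by $Cn^{-1/2}$. By the central limit theorem, this order cannot be improved even for a single nonconstant network. The purpose of the bound, however, is to control the excess loss of $\hat u_Q$, which can be smaller.

For the *calibrated* activations of Definition 2.1 and for bounded $Q$, we prove that with high probability $\mathcal L(\hat u_Q)-\mathcal L(u_\lambda)$ is bounded above and below by constant multiples of

$$r_n(Q)=(Q_*-Q)_+^{\frac{d+5}2}\;+\;n^{-\frac{d+5}{2d+7}}\;+\;(Q-Q_*)_+^{\frac{d-1}{2d+1}}\;n^{-\frac{d+1}{2d+1}}, \tag{1.3}$$

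where

$$Q_*=3+u_\lambda(0)=3+\frac1{2d}+\frac1{\lambda d}.$$

The middle term has the following origin. The cheapest representation of $u_\lambda$ uses neurons directed along the coordinate axes. Dropping the neurons that are active only within distance $\delta$ of the boundary saves path norm of order $\delta$, and it costs only $\delta^{(d+5)/2}$ in energy. The saving pays for tilting the remaining neurons by an angle of order $\delta$, and tilted neurons fit the sampling error better. The gain and the cost balance at $\delta=n^{-2/(2d+7)}$.

Section 2 contains the statements and Section 3 compares them with earlier work. The proofs are in the appendices.

## 2 Results

The argument has three parts. A deterministic inequality shows that an accurate network with nearly minimal path norm has its weights close to the axes. We then bound the sampling error on such networks. Finally, we construct networks that attain this bound.

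We write $|\cdot|$ for the Euclidean norm and $t_\pm=\max(\pm t,0)$. Positive constants $c,C,\kappa$ may change from line to line. They, the constants in $\asymp$, and the meaning of "large $n$" depend only on $d$, $\lambda$, the activation, and the upper limit $\overline Q$ for $Q$. A dyadic number is an integer power of $2$.

### 2.1 Activation functions

**Definition 2.1.** A function $\sigma\in C^1(\mathbb R)$ is a *smoothed ReLU* if $\sigma'$ is absolutely continuous, $\sigma''\in L^1(\mathbb R)$, $\sigma'(-\infty)=0$ and $\sigma'(+\infty)=1$. It is *calibrated* if, in addition,

$$H_\sigma(r,b):=\sigma(b+r)+\sigma(b-r)-\sigma(b)-2r\big[\sigma'(b+r)-\sigma'(b-r)\big]$$

satisfies $|H_\sigma(r,b)|\le r+|b|+1$ for all $r\ge0$ and $b\in\mathbb R$.

The activation $\sigma_\epsilon$ introduced in [1] equals $t(1+t/\epsilon)^3$ on $[-\epsilon,0]$ and $t_+$ elsewhere.

**Lemma 2.1.** *Softplus, $\log(1+e^t)$, and $\sigma_\epsilon$ with $0<\epsilon\le1$ are calibrated.*

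*Proof.* See Appendix B. □

GELU and Swish are smoothed ReLUs but are not calibrated. They are covered by Theorem 2.3.

### 2.2 Architecture and path norm

A shallow network is a finite sum $u(x,\theta)=\sum_k a_k\sigma(w_k\cdot x+b_k)$. As in [1, 3], its path norm is

$$\|\theta\|_{\tilde{\mathcal P}}=\sum_k|a_k|\big(\|w_k\|_1+|b_k|+1\big).$$

The set $\mathcal F_Q$ consists of the networks of any width with $\|\theta\|_{\tilde{\mathcal P}}\le Q$. The infimum of $\widehat{\mathcal L}$ is the same over $\mathcal F_Q$ and over its closure $\overline{\mathcal F_Q}$ in $C^1(\overline\Omega)$. We measure the distance of the weights from the axes by

$$\phi(w)=\|w\|_1-\|w\|_\infty,\qquad D(\theta)=\sum_k|a_k|\,\phi(w_k).$$

For $\eta,\delta\in[0,1]$, let $\pi_\eta$ be the uniform probability measure on $\{\omega\in S^{d-1}:\phi(\omega)\le\eta\}$. Thus $\pi_0$ is uniform on the points $\pm e_i$. Put

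$$v_{\eta,\delta}(x)=\int(\omega\cdot x-1+\delta)_+^2\,d\pi_\eta(\omega).$$

**Lemma 2.2.** *Let $\sigma$ be a smoothed ReLU. If $Q\ge Q_*-3\delta+2\eta$, then $u_\lambda+v_{\eta,\delta}\in\overline{\mathcal F_Q}$. Moreover $\|v_{\eta,\delta}\|\le C\delta^{(d+5)/4}$.*

*Proof.* See Appendix A.1. □

The next theorem is the converse.

**Theorem 2.1 (Stability of the minimal path norm).** *If $\sigma$ is calibrated, every shallow network satisfies*

$$\|\theta\|_{\tilde{\mathcal P}}\ \ge\ Q_*+\tfrac14D(\theta)-C\,\|u(\cdot,\theta)-u_\lambda\|^{4/(d+5)} .$$

*Proof.* See Appendix C. □

In particular, for calibrated $\sigma$, the number $Q_*$ is the least $Q$ with $u_\lambda\in\overline{\mathcal F_Q}$.

### 2.3 Local Rademacher complexity

For $(\omega,b)\in S^{d-1}\times[-1,1]$, let $h_{\omega,b}(x)=\mathbf 1\{\omega\cdot x>b\}$.

**Definition 2.2.** For $0<\eta\le1$, let $\mathcal K_\eta$ be the set of $f\in C(\overline\Omega)$ that can be written on $\Omega$ as $f=\int h_{\omega,b}\,d\mu$, where the signed measure $\mu$ satisfies

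$$\int\big(1+\phi(\omega)/\eta\big)\,d|\mu|\le1 .$$

Let $\mathcal V_\eta$ be the set of $v\in C^1(\overline\Omega)$ with $v,\partial_1v,\dots,\partial_dv\in\mathcal K_\eta$.

These sets are convex and symmetric, increase with $\eta$, and contain the constant $1$. Their elements are bounded by $1$.

**Lemma 2.3.** *If $\sigma$ is a smoothed ReLU, then $u(\cdot,\theta)\in C\big(\|\theta\|_{\tilde{\mathcal P}}+D(\theta)/\eta\big)\mathcal V_\eta$. Also $u_\lambda$, $v_{0,\delta}$ and $v_{\eta,\delta}$ belong to $C\mathcal V_\eta$.*

*Proof.* For absolutely continuous $g$ and $x\in\Omega$,

$$g(\omega\cdot x)=g(-1)+\int_{-1}^1g'(b)h_{\omega,b}(x)\,db. \tag{2.1}$$

The profiles of $\sigma(w\cdot x+b)$ and $w_i\sigma'(w\cdot x+b)$ are bounded by $C(1+|b|+|w|)$ and have variation at most $C|w|$. Since $|w|\phi(w/|w|)=\phi(w)$, the first claim follows. The remaining functions are averages of ridge functions with $\phi(\omega)\le\eta$ and with profiles bounded in $C^{1,1}$, so (2.1) applies to them too. □

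Define

$$\tau(\eta)=\big(\eta^{d-1}n^{-(d+1)}\big)^{\frac1{4d+2}},\qquad \Phi(z)=z^{\frac1{d+1}}+z^{\frac12}.$$

**Proposition 2.1.** *For large $n$, the following holds with probability at least $1-1/(2n)$. For all $\eta\in[n^{-1/5},1]$, $K\ge1$ and $v\in K\mathcal V_\eta$, with $\tau=\tau(\eta)$,*

$$|Z(v)|+|\widehat{\mathcal E}(v)-\mathcal E(v)|\le CK^2\tau^2\big(\Phi(\|v\|/\tau)+n^{-\kappa}\big).$$

*Proof.* See Appendix A.2. □

For fixed $K$, the right side is $o(\tau^2)$ when $\|v\|=o(\tau)$. The lower bounds depend on this property, which the usual fixed point argument does not provide.

### 2.4 Networks that fit the sampling error

**Proposition 2.2.** *Let $\sigma$ be a smoothed ReLU. For large $n$, the following holds with probability at least $1-1/(2n)$. For every dyadic $\eta\in[n^{-1/5},1]$ there is $p\in C\mathcal V_\eta$ such that*

$$\|p\|\le C\tau(\eta),\qquad Z(p)\ge c\,\tau(\eta)^2,$$

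*and $u_\lambda+v_{\eta,\delta}+ap\in\overline{\mathcal F_Q}$ whenever $0\le a\le1$, $0\le\delta\le\frac12$ and $Q\ge Q_*-3\delta+2\eta$.*

*Proof.* See Appendix A.3. □

### 2.5 Errors of the empirical minimizers

**Theorem 2.2 (Error as a function of the path norm bound).** *Let $d\ge2$, $\lambda>0$ and $\overline Q>Q_*$ be fixed, and let $\sigma$ be calibrated. For large $n$ and any $m\ge n$, with probability at least $1-1/n$,*

$$c\,r_n(Q)\le\mathcal L(\hat u_Q)-\mathcal L(u_\lambda)\le C\,r_n(Q)$$

*for all $Q\in(0,\overline Q]$ and all empirical minimizers $\hat u_Q$. Here $r_n$ is given by (1.3).*

*The same bounds hold for $\|\hat u_Q-u_\lambda\|^2$. For $Q\ge Q_*$ they also hold for $P|\nabla\hat u_Q-\nabla u_\lambda|^2$, which is the squared gradient error with respect to the Dirichlet solution.*

*Proof.* See Appendix A.4. □

**Corollary 2.1 (The best bound).** *On the event of Theorem 2.2, the infimum of the excess loss of the empirical minimizers over $Q\le\overline Q$ has order $n^{-(d+5)/(2d+7)}$. This order is attained exactly when $|Q-Q_*|=O(n^{-2/(2d+7)})$.*

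*Proof.* Compare the three terms of (1.3). □

Above the critical value, calibration is not needed.

**Theorem 2.3 (A fixed path norm bound).** *Let $d\ge2$, $\lambda>0$ and $Q>Q_*$ be fixed, and let $\sigma$ be any smoothed ReLU. For large $n$ and any $m\ge n$, with probability at least $1-1/n$, every empirical minimizer satisfies*

$$\mathcal L(\hat u_Q)-\mathcal L(u_\lambda)\asymp n^{-\frac{d+1}{2d+1}} .$$

*Here the constants and the threshold for $n$ also depend on $Q$.*

*Proof.* See Appendix A.4. □

## 3 Literature and discussion

The estimates in [1, 4] control the uniform deviation of the loss. Faster rates for the excess loss come from localization. For Neumann problems on the cube and wide two-layer ReLU networks, Xu, Li and Huang [5, Proposition 2.7] obtain

$$\text{excess loss}\lesssim n^{-\frac12-\frac1{6d+2}},$$

with constants polynomial in $d$. Like them, we combine localization with the entropy of convex hulls. On the ball, our exponents for a fixed $Q>Q_*$ and for the best $Q$ are

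$$\frac12+\frac1{4d+2}\qquad\text{and}\qquad\frac12+\frac3{4d+14},$$

and both come with matching lower bounds. We do not track how the constants depend on $d$.

For solutions in $H^s$, Lu, Chen, Lu, Ying and Blanchet [6] give a Deep Ritz upper bound and a minimax lower bound, respectively

$$n^{-\frac{2s-2}{d+2s-2}}\log n\qquad\text{and}\qquad n^{-\frac{2s-2}{d+2s-4}}.$$

For regression with shallow ReLU$^s$ networks, the minimax rate is $n^{-(d+2s+1)/(2d+2s+1)}$ up to logarithms [7, 8]. Gradients correspond to $s=0$, so the exponent of Theorem 2.3 is the one to expect in a worst case.

Minimax lower bounds say nothing about a single known equation, however. Our lower bounds hold for one quadratic solution and an exactly known source. With the activation $\sigma_\epsilon$, this solution is itself a network with $3d+1$ neurons (Appendix B). Lower bounds at a fixed target, based on shrinkage, are studied for path-regularized regression in [9]. We know of no earlier result that gives the curve (1.3) or its minimum.

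Several ideas in the proofs are borrowed. Locating a constrained minimizer by comparing localized suprema follows Chatterjee [10]. Theorem 2.1 uses a dual certificate, as in sparse recovery of measures [11]. The link between network norms and the Radon transform is developed in [12], and radial functions of minimal norm are studied in [13]. The smallness of neurons that are active only near the boundary underlies the weighted variation spaces of [14]. What our argument adds is a certificate that is singular only near the points $\pm e_i$ and detects the tilt of the weights. It is obtained by averaging wave kernels over ellipsoids.

In [1, Section 3] it is suggested to take $Q$ equal to twice the spectral norm of the solution, whose value is left open there. In the normalization of [15], that norm is exactly $1$ (Appendix D). Since $2<Q_*$, this choice leaves an error bounded away from zero for calibrated activations.

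We have not treated residual networks, a penalty or a path norm bound tending to infinity, or the best $Q$ for GELU and Swish. The lower bounds concern minimizers over all widths. They do not rule out better rates from limiting the width or from stopping an optimizer early.

# Appendices

## A Missing proofs

We use symmetrization, contraction and Dudley's entropy integral [16], together with the following facts. Here $N(\mathcal D,r)$ is a covering number and $\operatorname{aco}$ is the absolutely convex hull.

**(F1)** [17, Theorem 5.1] If a class of sets has growth function $\Pi$, then with probability at least $1-1/n$ all its members satisfy $P_nA\le2PA+C(\log\Pi(2n)+\log n)/n$.

**(F2)** [16, 17] On a class of sets of VC dimension $V$, the expected uniform deviation of an empirical measure of $M$ independent points from their law is at most $C\sqrt{V/M}$.

**(F3)** [18] If a subset $\mathcal D$ of a Hilbert space contains $0$ and $N(\mathcal D,r)\le1+(B/r)^V$ for all $r>0$, then $\log N(\operatorname{aco}\mathcal D,r)\le C_V(B/r)^{2V/(V+2)}$.

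**(F4)** (Talagrand's inequality, [19]) Let $W$ be the supremum of the absolute value of a separable centered empirical process based on independent variables. Suppose that each summand is bounded by $B$ and each sum has variance at most $V$. Then with probability at least $1-2e^{-y}$,

$$|W-\mathbb EW|\le\tfrac12\mathbb EW+C\big(\sqrt{Vy}+By\big).$$

We also note that $\tau(\eta)\ge n^{-8/25}$ when $\eta\ge n^{-1/5}$ and $d\ge2$.

### A.1 Proof of Lemma 2.2

Let $\alpha(\omega,b)$ be bounded and measurable. We claim that

$$u_\lambda(0)-2\int\!\!\int_0^1\alpha(\omega,b)(\omega\cdot x-b)_+\,db\,d\pi_\eta\ \in\ \overline{\mathcal F_Q} \tag{A.1}$$

whenever

$$Q\ge u_\lambda(0)+2\int\!\!\int_0^1|\alpha(\omega,b)|(1+\eta+b)\,db\,d\pi_\eta. \tag{A.2}$$

Replace $t_+$ by $\sigma(Rt)/R$, and the constant $1$ by $\sigma(R)/R$. As $R\to\infty$, we have $\sigma(Rt)/R\to t_+$ uniformly on $[-2,2]$ and $\sigma'(Rt)\to\mathbf 1\{t>0\}$ in $L^1(-2,2)$. Since $\alpha$ is bounded, the resulting functions converge in $C^1(\overline\Omega)$. For fixed $R$ the neurons depend continuously on $(\omega,b)$ in $C^1(\overline\Omega)$, so the integral can be approximated by finite sums. Their path norms are at most $Q+o(1)$, and rescaling proves the claim.

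Now take $\alpha=\mathbf 1\{b\le1-\delta\}$. We have

$$2\int_0^{1-\delta}(t-b)_+\,db=t_+^2-(t-1+\delta)_+^2 .$$

Since $\pi_\eta$ is invariant under signed permutations, $\int(\omega\cdot x)_+^2\,d\pi_\eta=|x|^2/(2d)$. So the function in (A.1) is $u_\lambda+v_{\eta,\delta}$. The right side of (A.2) is

$$u_\lambda(0)+2(1+\eta)(1-\delta)+(1-\delta)^2\le Q_*-3\delta+2\eta .$$

Finally, $(\omega\cdot x-1+\delta)_+^2$ and its gradient are $O(\delta)$, and they vanish outside a cap of volume $O(\delta^{(d+1)/2})$. Minkowski's inequality gives the norm bound. □

### A.2 Proof of Proposition 2.1

Fix $\eta\in[n^{-1/5},1]$ and $t>0$, and put $\tau=\tau(\eta)$ and $\rho=n^{-3/4}$. Let $\mathcal K=\{f\in\mathcal K_\eta:Pf^2\le t^2\}$. With independent random signs $\xi_i$ and the interior sample $X_i$, define

$$\mathcal R=\mathbb E\sup_{f\in\mathcal K}\Big|\frac1n\sum_i\xi_if(X_i)\Big|,\qquad \hat t^{\,2}=\sup_{f\in\mathcal K}P_nf^2 .$$

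*Step 1: the empirical radius.* Let $M=\lceil n^{1/5}\rceil$. We use Barron's sampling argument [20]. Given $f=\int h_{\omega,b}\,d\mu\in\mathcal K$, complete $|\mu|$ to a probability measure by adding mass at $b=1$, where $h_{\omega,b}=0$. Draw $M$ parameters from it and attach the signs of $\mu$. The sets $\{(\omega,b):\omega\cdot x>b\}$ are half-spaces. By (F2), applied to each sign, some average $g$ of $M$ signed indicators satisfies

$$\sup_\Omega|f-g|\le\gamma:=CM^{-1/2}.$$

The sets $\{|g|>y\}$, over all such averages $g$ and all $y$, have $\log\Pi(2n)\le CM\log n$. Apply (F1) and integrate over the levels. Outside an event of probability $1/n$, all $f\in\mathcal K$ satisfy

$$P_n(|f|-2\gamma)_+^2\le P_n(|g|-\gamma)_+^2\le2P(|g|-\gamma)_+^2+\rho\le2t^2+\rho .$$

Moreover $f^2\le2\min(f^2,4\gamma^2)+2(|f|-2\gamma)_+^2$, and $y\mapsto\min(y^2,4\gamma^2)$ is $4\gamma$-Lipschitz. Symmetrization and contraction give

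$$\mathbb E\,\hat t^{\,2}\le C(t^2+\gamma\mathcal R+\rho). \tag{A.3}$$

*Step 2: entropy.* For parameters $q=(\omega,b)$ and $q'$ we have $P|h_q-h_{q'}|\le C|q-q'|$. By (F1), outside an event of probability $1/n$,

$$P_n|h_q-h_{q'}|\le C|q-q'|+\rho\qquad\text{for all }q,q'.$$

We work with a sample for which this holds. Form a product grid from maximal $\rho$-separated subsets of $S^{d-1}$ and $[-1,1]$, the first containing all $\pm e_i$. On the grid, $P_n|h_q-h_{q'}|^2\le C|q-q'|$. Moving the mass of $\mu$ to nearest grid points replaces $f$ by a function $\tilde f$, represented by $\tilde\mu$, with

$$P_n|f-\tilde f|+P_n|f-\tilde f|^2\le C\rho,\qquad \int(1+\phi/\eta)\,d|\tilde\mu|\le2 .$$

Let $e(\omega)$ be a signed coordinate vector nearest to $\omega$, so that $|\omega-e(\omega)|\le2\phi(\omega)$. Let $j(\omega)$ be the least integer $j\ge0$ with $\phi(\omega)\le2^j\eta$. With parameters on the grid, put

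$$\mathcal D_0=\{0\}\cup\{h_{\pm e_i,b}\},\qquad \mathcal D_1=\{0\}\cup\big\{2^{-j(\omega)}(h_{\omega,b}-h_{e(\omega),b})\big\}.$$

Since $2^{j(\omega)}\le2(1+\phi(\omega)/\eta)$, we have $\tilde f\in2\operatorname{aco}\mathcal D_0+4\operatorname{aco}\mathcal D_1$.

In $L^2(P_n)$, clearly $N(\mathcal D_0,r)\le1+Cr^{-2}$. The elements of $\mathcal D_1$ with $j(\omega)=j$ have squared norm at most $C2^{-j}\eta$. They lie within distance $r$ of zero unless

$$l:=4^jr^2\le C2^j\eta\le C .$$

In that case, split their parameters into at most

$$Cl^{-1}(2^j\eta/l)^{d-1}=C2^{-j(d+1)}\eta^{d-1}r^{-2d}$$

pieces of diameter at most $cl$, with $e(\omega)$ constant on each piece. Each piece gives a set of diameter at most $r$. Summing over $j$ yields $N(\mathcal D_1,r)\le1+C\eta^{d-1}r^{-2d}$. By (F3), the logarithmic covering number of the functions $\tilde f$ is at most

$$C\big(\eta^{\frac{d-1}{d+1}}r^{-\frac{2d}{d+1}}+r^{-1}\big).$$

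*Step 3: the expectation.* Dudley's integral up to radius $y$, divided by $\sqrt n$, is at most

$$Cn^{-1/2}\big(\eta^{\frac{d-1}{2d+2}}y^{\frac1{d+1}}+y^{\frac12}\big)\le C\tau^2\Phi(y/\tau).$$

Here we used the definition of $\tau$ and $n\tau^3\ge1$. Take $y=\hat t+C\sqrt\rho$. The concavity of $\Phi$ and (A.3) give

$$\mathcal R\le C\rho+C\tau^2\,\Phi\big(\sqrt{t^2+\gamma\mathcal R+\rho}\,/\tau\big).$$

The function $\Phi$ is subadditive, $\rho/\tau^2\le n^{-1/10}$, and

$$\Phi\big(\sqrt{\gamma\mathcal R}/\tau\big)\le2\gamma^{\frac1{2d+2}}(1+\mathcal R/\tau^2).$$

For large $n$ the term containing $\mathcal R$ can be absorbed into the left side. Thus

$$\mathcal R\le C\tau^2\big(\Phi(t/\tau)+n^{-\kappa}\big). \tag{A.4}$$

*Step 4: the loss.* Let $v$ range over $\{v\in\mathcal V_\eta:\|v\|\le t\}$. Each of $Tv$, $|\nabla v|^2$ and $T(v^2)$ is a sum of boundedly many terms $a(x)f$ or $a(x)f^2$, with fixed bounded functions $a$ and with $f\in\mathcal K$. For the products $v\,\partial_iv$, use $f=(v\pm\partial_iv)/2$. By symmetrization and contraction, the expected suprema of $|P_n-P|$ on these three classes are at most $C\mathcal R$.

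For $g=v$ or $g=v^2$, Jensen's inequality gives

$$\mathbb E\sup|(P_m^\partial-P^\partial)g|\le\mathbb E\sup|(P_m-P)Tg|\le\mathbb E\sup|(P_n-P)Tg| .$$

The first step uses (1.1). The second writes $P_m$ as the average of the empirical measures of its $n$-point subsamples.

All the integrands are bounded by $C$ and have variance at most $Ct^2$, using the trace inequality on the boundary. By (F4) with $y=2\log n$, with probability at least $1-Cn^{-2}$,

$$\sup\big(|Z(v)|+|\widehat{\mathcal E}(v)-\mathcal E(v)|\big)\le C\Big(\mathcal R+t\sqrt{\frac{\log n}n}+\frac{\log n}n\Big).$$

For $t\le2\sqrt{d+1}$, the last two terms are bounded by the right side of (A.4), because $\tau^{3/2}\ge n^{-12/25}$.

Take a union bound over dyadic $\eta\in[n^{-1/5},1]$ and dyadic $t\in[1/n,2\sqrt{d+1}]$. Every $v\in\mathcal V_\eta$ has $\|v\|\le\sqrt{d+1}$, so rounding $\eta$ and $\max(\|v\|,1/n)$ upward proves the claim for $K=1$. Homogeneity gives the general case. □

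### A.3 Proof of Proposition 2.2

Fix $\eta$ and write $\tau=\tau(\eta)$. Let $k$ be the least multiple of $4$ with $k\ge1/(n\tau^4)$. Then $n^{1/(2d+1)}\le k\le n$ for large $n$. Choose a nonzero $\chi\in C_c^\infty(0,1)$ such that $\varphi=\chi^{(d)}$ satisfies $|\varphi''|\le1$. For integers $k/4\le j<k/2$, put

$$\varphi_{\omega,j}(x)=k^{-2}\varphi(k\,\omega\cdot x-j).$$

For measurable coefficients $\varsigma(\omega,j)\in[-1,1]$, define

$$p_\varsigma(x)=\int\sum_j\varsigma(\omega,j)\varphi_{\omega,j}(x)\,d\pi_\eta=:\int g_\omega(\omega\cdot x)\,d\pi_\eta .$$

The profiles $g_\omega$ are supported in $[\frac14,\frac12]$ and satisfy $|g_\omega''|\le1$. By (2.1), $p_\varsigma\in C\mathcal V_\eta$.

*Path norm.* The function $u_\lambda+v_{\eta,\delta}+ap_\varsigma$ has the form (A.1) with

$$\alpha=\mathbf 1\{b\le1-\delta\}-\tfrac a2g_\omega''(b)\ge0 .$$

Since $\int g_\omega''(b)(1+\eta+b)\,db=0$, the right side of (A.2) does not depend on $a$. The required membership follows as in Appendix A.1.

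*Energy.* We have $g_\omega=k^{-2-d}\Gamma_\omega^{(d)}$, where $\Gamma_\omega(t)=\sum_j\varsigma(\omega,j)\chi(kt-j)$. The summands have disjoint supports, so $\|\Gamma_\omega^{(i)}\|_{L^2}\le C_ik^i$ for all $i$. Plancherel's theorem and interpolation give, for $l=0,1$,

$$\int_{\mathbb R}\big|\widehat{g_\omega^{(l)}}(r)\big|^2|r|^{1-d}\,dr=k^{-4-2d}\int_{\mathbb R}|\widehat{\Gamma_\omega}(r)|^2|r|^{d+1+2l}\,dr\le Ck^{-d-1}.$$

Let $F\in L^2(\Omega)$, extended by zero. The density of $\pi_\eta$ on the sphere is at most $C\eta^{1-d}$. Fourier inversion, the Cauchy–Schwarz inequality and polar coordinates yield

$$\int\Big|\int_\Omega F(x)g_\omega^{(l)}(\omega\cdot x)\,dx\Big|^2d\pi_\eta\le Ck^{-d-1}\int\!\!\int_{\mathbb R}|\widehat F(r\omega)|^2|r|^{d-1}\,dr\,d\pi_\eta\le Ck^{-d-1}\eta^{1-d}\|F\|_{L^2}^2 .$$

By duality, for every $\varsigma$,

$$\|p_\varsigma\|^2\le Ck^{-d-1}\eta^{1-d}\le C(n\tau^4)^{d+1}\eta^{1-d}=C\tau^2 .$$

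*Gain.* Let $W=\sup_\varsigma|Z(p_\varsigma)|$. The choice $\varsigma(\omega,j)=\operatorname{sign}Z(\varphi_{\omega,j})$ gives a function $p$ with

$$Z(p)=W=\int\sum_j|Z(\varphi_{\omega,j})|\,d\pi_\eta .$$

With $y=\omega\cdot x$, we have

$$T\varphi_{\omega,j}(x)=\frac{y}{dk}\varphi'(ky-j)+k^{-2}\varphi(ky-j).$$

This function is bounded by $C/k$. It is supported on a slab of probability $\asymp1/k$ on which $y\in[\frac14,\frac12]$. Its variance is therefore $\asymp k^{-3}$ for large $k$.

A sum $S$ of $n$ independent centered copies satisfies $\mathbb ES^2\asymp n/k^3$. Since $k\le n$, it also satisfies $\mathbb ES^4\le C(\mathbb ES^2)^2$. Hölder's inequality gives $\mathbb E|S|\ge c\sqrt{n/k^3}$. The boundary term of $Z$ is independent and centered, so it cannot decrease the expected absolute value. Summing over the $k/4$ indices gives

$$\mathbb EW\ge c(nk)^{-1/2}\ge c\tau^2 .$$

Apply (F4) with $V=C\tau^2/n$, $B=C/n$ and $y=2\log n$. For large $n$ it gives $W\ge c\tau^2$ with probability at least $1-2n^{-2}$. A union bound over dyadic $\eta$ finishes the proof. □

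### A.4 Proofs of Theorems 2.2 and 2.3

We work on the intersection of the events of Propositions 2.1 and 2.2, which do not depend on $Q$. Put

$$s=Q-Q_*,\qquad s_n=n^{-\frac2{2d+7}},\qquad\bar\eta=\min\{1,\max(s,s_n)\},\qquad\bar\tau=\tau(\bar\eta).$$

Then $s_n\ge n^{-2/11}$, and direct calculation gives

$$\tau(s_n)^2=s_n^{\frac{d+5}2}=n^{-\frac{d+5}{2d+7}},\qquad\bar\tau\le\bar\eta^{\frac{d+5}4},\qquad r_n(Q)\asymp s_-^{\frac{d+5}2}+\bar\tau^2 .$$

Let $\hat v=\hat u_Q-u_\lambda$ and $t=\|\hat v\|$. For Theorem 2.2 we must show $t^2\asymp r_n(Q)$. By Theorem 2.1, the parameters of $\hat u_Q$ satisfy

$$D(\hat\theta)\le\min\big\{\overline Q,\ 4s+Ct^{4/(d+5)}\big\}. \tag{A.5}$$

*Upper bound.* If $s<-1$, the bound is trivial because $t\le C$. Otherwise let $v_0=v_{0,s_-}$. By Lemma 2.2, $u_\lambda+v_0\in\overline{\mathcal F_Q}$ and $\|v_0\|\le Cs_-^{(d+5)/4}$. By (1.2),

$$\widehat{\mathcal E}(\hat v)-Z(\hat v)\le\widehat{\mathcal E}(v_0)-Z(v_0)+1/n .$$

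Set $\eta=\min\{1,\max(\bar\eta,t^{4/(d+5)})\}$. By (A.5) and Lemma 2.3, both $\hat v$ and $v_0$ lie in $C\mathcal V_\eta$. Proposition 2.1 and $\Phi(z)\le2(1+z)$ give

$$t^2\le C\big(\|v_0\|^2+\tau(\eta)\,t+\tau(\eta)^2\big),$$

and hence $t\le C(\|v_0\|+\tau(\eta))$. Furthermore,

$$\tau(\eta)\le\bar\tau+\tau(s_n)^{1-\beta}t^\beta,\qquad\beta=\frac{2(d-1)}{(d+5)(2d+1)}<1 .$$

Young's inequality now gives $t\le C\big(s_-^{(d+5)/4}+\bar\tau\big)$.

*Lower bound.* Let $\vartheta\in(0,1)$ be a constant to be chosen. If $s<-\vartheta s_n$, then (A.5) and $D\ge0$ give $t^2\ge cs_-^{(d+5)/2}$, which is at least a constant times $r_n(Q)$.

Suppose $s\ge-\vartheta s_n$. Put $\delta=\vartheta s_n$, and let $\eta$ be the largest dyadic number not exceeding $\min\{1,\max(\delta,s/2)\}$. Then

$$2\eta\le s+3\delta,\qquad\eta\ge\vartheta\bar\eta/4 .$$

For large $n$ we also have $\eta\ge n^{-1/5}$ and $\delta\le\frac12$. Write $\tau=\tau(\eta)$ and $v_1=v_{\eta,\delta}$. By Lemma 2.2,

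$$z:=\|v_1\|/\tau\le C\vartheta^{\frac{d+5}4-\frac{d-1}{4d+2}}\le C\vartheta .$$

Take $p$ from Proposition 2.2, so that $u_\lambda+v_1+ap\in\overline{\mathcal F_Q}$ for $0\le a\le1$. Since $\widehat{\mathcal E}$ is a nonnegative quadratic form, the two propositions give

$$\begin{aligned}\widehat{\mathcal E}(v_1+ap)-Z(v_1+ap)&\le2\widehat{\mathcal E}(v_1)+|Z(v_1)|+2a^2\widehat{\mathcal E}(p)-aZ(p)\\&\le\tau^2\Big[C\big(z^2+\Phi(z)+n^{-\kappa}\big)+Ca^2-ca\Big].\end{aligned}\tag{A.6}$$

The constants here do not depend on $a$ or $\vartheta$. Fix first $a$ and then $\vartheta$ small enough that the bracket is at most a negative constant for large $n$. Since $\tau\ge c\bar\tau$, minimality and $\widehat{\mathcal E}(\hat v)\ge0$ imply

$$Z(\hat v)\ge c\bar\tau^2 .$$

The upper bound already proved gives $t\le C\bar\tau\le C\bar\eta^{(d+5)/4}$. By (A.5) and Lemma 2.3, $\hat v-P\hat v\in C\mathcal V_{\bar\eta}$. The functional $Z$ vanishes on constants, so Proposition 2.1 yields

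$$c\le C\big(\Phi(\|\hat v-P\hat v\|/\bar\tau)+n^{-\kappa}\big). \tag{A.7}$$

For large $n$, Poincaré's inequality now gives $t^2\ge P|\nabla\hat v|^2\ge c\bar\tau^2\ge c\,r_n(Q)$. This proves Theorem 2.2, including the statement about gradients.

*Theorem 2.3.* Lemma 2.3 gives $\hat v\in C\mathcal V_1$ without calibration. The upper bound argument with $\eta=1$ and $v_0=0$ gives $t\le C\tau(1)$. For the lower bound, fix a dyadic $\eta\le\min(1,s/2)$ and use (A.6) with $\delta=0$, so that $v_1=0$. This gives $Z(\hat v)\ge c\tau(1)^2$. Then (A.7) holds with $\tau(1)$ in place of $\bar\tau$, and $t\ge c\tau(1)$. □

## B Activation functions

*Proof of Lemma 2.1.* Both functions are smoothed ReLUs. For the ReLU itself, with derivative $\mathbf 1\{t>0\}$, the expression in Definition 2.1 is

$$H_0(r,b)=\begin{cases}0,&b\le-r,\\-r-b_-,&-r<b\le r,\\ b,&b>r.\end{cases}$$

In particular $-r-b_-\le H_0(r,b)\le b_+$.

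Softplus equals $\mathbb E(t+L)_+$ for a standard logistic variable $L$, and $\mathbb EL_\pm=\log2$. Hence $H_\sigma(r,b)=\mathbb EH_0(r,b+L)$, and $|H_\sigma(r,b)|\le r+|b|+\log2$.

For $\sigma_\epsilon$ we have $-\frac14\le\sigma_\epsilon'\le1$ and $-\frac{27}{256}\epsilon\le\sigma_\epsilon(t)-t_+\le0$. Let $\tilde H$ be $H_{\sigma_\epsilon}$ with the three undifferentiated terms replaced by ReLU values. Then $|H_{\sigma_\epsilon}-\tilde H|\le\epsilon/4$. There are three cases.

- If $b>r$, then $\tilde H=b$.
- If $b\le-r$, then $|\tilde H|=2r|\sigma_\epsilon'(b+r)-\sigma_\epsilon'(b-r)|$. The difference is at most $1$ unless $2r<\epsilon$, in which case it is at most $\frac54$. So $|\tilde H|\le2r+\epsilon/4\le r+|b|+\epsilon/4$.
- If $-r<b\le r$, then $\tilde H=-r-b_-+2r\sigma_\epsilon'(b-r)\le r$. The last summand vanishes unless $r<b+\epsilon$, in which case it is at least $-r/2\ge-b_+-\epsilon/2$. So $\tilde H\ge-r-|b|-\epsilon/2$.

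Thus $|H_{\sigma_\epsilon}(r,b)|\le r+|b|+3\epsilon/4$. □

We add two observations used in the text.

If $\sigma'(t_0)>1$ for some $t_0$, as for GELU and Swish, then $H_\sigma(r,t_0-r)/r\to-2\sigma'(t_0)<-2$ as $r\to\infty$. Such an activation is not calibrated.

On $[-1,0]$, the function $z\mapsto\sigma_\epsilon(\epsilon z)/\epsilon$ is a quartic with second derivative $12(z+\frac34)^2-\frac34$. Its second difference with step $\frac18$ at $z=-\frac34+x_i/8$ is a nonzero multiple of $x_i^2$ plus a constant. So $3d+1$ neurons represent $u_\lambda$ exactly.

## C Stability of the minimal path norm

Fix $\delta\in(0,\frac14]$. We construct a linear functional $\Lambda$ such that

$$\Lambda(u_\lambda)\ge Q_*-12\delta, \tag{C.1}$$

$$|\Lambda(\sigma(w\cdot x+b))|\le\|w\|_1+|b|+1-\tfrac14\phi(w)\qquad\text{for all }w,b, \tag{C.2}$$

$$|\Lambda(v)|\le C\delta^{-(d+1)/4}\|v\|. \tag{C.3}$$

These imply Theorem 2.1. Indeed, with $v=u(\cdot,\theta)-u_\lambda$,

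$$\|\theta\|_{\tilde{\mathcal P}}-\tfrac14D(\theta)\ge\Lambda(u(\cdot,\theta))\ge Q_*-12\delta-C\delta^{-(d+1)/4}\|v\| .$$

Take $\delta=\|v\|^{4/(d+5)}$, or let $\delta\to0$ if $v=0$. If that value exceeds $\frac14$, the theorem holds with any $C\ge4Q_*$, because the left side is nonnegative.

**A wave kernel.** Let $S$ be a random variable with a fixed density in $C_c^\infty(1,2)$. Put $t=1-\delta S$, and call its density $\chi_\delta$. Let $\psi$ be the even function equal to $2(y\chi_\delta(y))'+\chi_\delta(y)$ for $y>0$. Integration by parts gives

$$\int\psi g=\mathbb E\big[g(t)+g(-t)-2t\big(g'(t)-g'(-t)\big)\big],\qquad g\in C^1(\mathbb R). \tag{C.4}$$

Define $K$ on $\mathbb R^d$ by $\widehat K(\zeta)=\widehat\psi(|\zeta|)=\int\psi(y)\cos(y|\zeta|)\,dy$. This is a Schwartz function. It is a superposition of wave propagators at times $|y|\le1-\delta$, so by finite speed of propagation it is supported in $\{|x|\le1-\delta\}$. By the Fourier slice theorem,

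$$\int K(x)g(\omega\cdot x)\,dx=\int\psi g\qquad\text{for all }\omega\in S^{d-1}. \tag{C.5}$$

**Averaging over ellipsoids.** Let $M=\sup|\sigma'|\ge1$ and $\iota=1/(56Md)$. Choose a random variable $\beta$ with density in $C_c^\infty(0,\frac12)$ such that the derivative of the density of $\log\beta$ has $L^1$ norm at most $\iota$. This is achieved by spreading $\log\beta$ over a long interval, and the choice does not depend on $\delta$.

Let $A_0=\sqrt{1-\beta}\,I$. For $j\ge1$, let $A_j$ be $A_0$ with its $j$th diagonal entry replaced by $1$. Let $U_0$ be uniform on $[-\iota,\iota]^d$, and let $U_j$ be $U_0$ with its $j$th coordinate replaced by $0$. Define

$$G_j(v)=\mathbb E\int K(x)v(A_jx)\,dx,\qquad\nu_j(v)=\mathbb E\,v(U_j),\qquad\Lambda_j=G_j-\nu_j,$$

and put $\Lambda=\sum_{j=1}^d\Lambda_j-(d-1)\Lambda_0$. For each $i\ge1$,

$$\Lambda=\Lambda_i+\sum_{j\ne0,i}(\Lambda_j-\Lambda_0). \tag{C.6}$$

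**Proof of (C.1).** On a function $g(x_i)$, the differences in (C.6) vanish, and (C.5) gives $\Lambda(g(x_i))=\int\psi g-g(0)$. By (C.4), $\Lambda(1)=1$ and $\Lambda(x_i^2)=-6\,\mathbb Et^2$. Hence

$$\Lambda(u_\lambda)=u_\lambda(0)+3\,\mathbb Et^2\ge Q_*-12\delta .$$

**Proof of (C.2).** Let $f(x)=\sigma(w\cdot x+b)$. If $w=0$, then $\Lambda(f)=\sigma(b)=H_\sigma(0,b)$ and calibration gives the claim. Otherwise choose $i$ with $|w_i|=\|w\|_\infty$. By (C.4) and (C.5),

$$G_j(f)=\sigma(b)+\mathbb E\,H_\sigma(t|A_jw|,b),$$

where $t$ and $\beta$ are independent. Calibration and $|\nu_i(f)-\sigma(b)|\le M\iota\,\phi(w)$ give

$$|\Lambda_i(f)|\le|w|+|b|+1+M\iota\,\phi(w).$$

For $j\ne0,i$, put $q=1-w_j^2/|w|^2\in[\frac12,1]$. Then

$$|A_jw|=|w|\sqrt{1-\beta q},\qquad|A_0w|=|w|\sqrt{1-\beta}.$$

The densities of $\log(\beta q)$ and $\log\beta$ differ in $L^1$ by at most $\iota|\log q|\le2\iota w_j^2/|w|^2$. Also $|H_\sigma(r,b)-\sigma(b)|\le6Mr$. Therefore

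$$|G_j(f)-G_0(f)|\le12M\iota\,w_j^2/|w|\le12M\iota|w_j| .$$

Moreover $|\nu_j(f)-\nu_0(f)|\le M\iota|w_j|$. Summing in (C.6),

$$|\Lambda(f)|\le|w|+|b|+1+14M\iota\,\phi(w)\le|w|+|b|+1+\tfrac14\phi(w).$$

Finally, $|w|^2\le w_i^2+|w_i|\phi(w)$ implies $|w|\le\|w\|_1-\frac12\phi(w)$. This proves (C.2).

**Proof of (C.3).** The trace theorem gives $|\nu_j(v)|\le C\|v\|$. We have $G_j(v)=\int K_jv$, where $K_j\in C_c^\infty(\Omega)$ and

$$\widehat{K_j}(\zeta)=\mathbb E\,\widehat\psi\big(|\zeta|\sqrt{1-\beta q}\big).$$

Here $q=1-\zeta_j^2/|\zeta|^2$ for $j\ge1$, and $q=1$ for $j=0$. By (C.4),

$$\widehat\psi(r)=\operatorname{Re}\big[e^{\mathrm ir}a(r)\big],\qquad a(r)=\mathbb E\big[(2-4\mathrm ir+4\mathrm i\delta rS)\,e^{-\mathrm i\delta rS}\big].$$

Since $S$ has a smooth compactly supported density,

$$|r^la^{(l)}(r)|\le C_l(1+r)(1+\delta r)^{-d}\qquad\text{for all }l\ge0,\ r\ge0 .$$

For $q>0$, write the phase as

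$$|\zeta|\sqrt{1-\beta q}=|\zeta|-q|\zeta|\,\Theta_q(\beta),\qquad\Theta_q(\beta)=\frac{1-\sqrt{1-\beta q}}q .$$

On $[0,\frac12]$ we have $\Theta_q'\ge\frac12$, and each derivative of $\Theta_q$ is bounded uniformly in $q$. When $q|\zeta|\ge1$, integrate by parts $d$ times in $\beta$. Otherwise use the bound on $a$ directly. In both cases,

$$|\widehat{K_j}(\zeta)|\le C(1+|\zeta|)(1+\delta|\zeta|)^{-d}(1+q|\zeta|)^{-d}.$$

The average of $(1+qr)^{-2d}$ over the directions of $\zeta$ is at most $Cr^{-(d-1)/2}$. Consequently,

$$\|K_j\|_{H^{-1}(\mathbb R^d)}^2\le C\int_0^\infty r^{\frac{d-1}2}(1+\delta r)^{-2d}\,dr\le C\delta^{-\frac{d+1}2}.$$

Since $K_j$ is supported in $\Omega$, pairing it with a bounded extension of $v$ to $H^1(\mathbb R^d)$ proves (C.3). □

## D Barron space

Following [15], let $\gamma_2(u)$ be the infimum of $\int\|\zeta\|_1^2|F(\zeta)|\,d\zeta$ over integrable $F$ with $u(x)=\int e^{\mathrm i\zeta\cdot x}F(\zeta)\,d\zeta$ on $\Omega$.

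**Proposition D.1.** *For every constant $A$, the function $u=A-|x|^2/(2d)$ has $\gamma_2(u)=1$.*

*Proof.* Any representation with finite integral gives $1=|\Delta u(0)|\le\int\|\zeta\|_1^2|F|$.

For the converse, $\gamma_2$ is a seminorm, and a smooth cutoff shows that $\gamma_2(g)\le C\|g\|_{C^{d+3}(2\overline\Omega)}$. The function

$$f_R(x)=A+\frac{R^2}d\sum_j\big(\cos(x_j/R)-1\big)$$

is the Fourier integral of a discrete measure $\mu$ with $\int\|\zeta\|_1^2\,d|\mu|=1$. Multiplication by $e^{-h|x|^2}$ convolves $\mu$ with a Gaussian probability density. Letting $h\to0$ gives $\gamma_2(f_R)\le1$. Since $f_R\to u$ in $C^{d+3}(2\overline\Omega)$ as $R\to\infty$, we obtain $\gamma_2(u)\le1$. □
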